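\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setenumerate[1]{label=(\emph{\roman*}),ref=(\emph{\roman*}),leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\rall}{\rho_{\mathrm{all}}}
\DeclareMathOperator*{\lexmax}{arg\,lex\,max}

\title{The Price of Strategyproofness in Individually Rational\\ Multi-Item Exchange with Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exchange markets in which an agent is satisfied when she holds one of her target bundles. Individual rationality lets her gain leverage by pretending that her endowment already satisfies her. We determine what it costs to remove this incentive. Suppose that endowments are public and have at most $k$ items, targets have at most $\ell$ items, and reallocation is unconstrained. For $n\ge 2$ agents, the best approximation ratio for the number of satisfied agents that a deterministic, strategyproof and individually rational mechanism can attain is exactly $\min\{k,\ell,n-1\}$. Over markets of all sizes, randomized mechanisms cannot beat $\min\{k,\ell\}$. When everyone owns something and $\ell\ge2$, Pareto optimality is compatible with the two properties if and only if each agent owns exactly one item, or $n=2$, or $n=3$ and only one agent owns several items. We also give exact ratios under bounds on exchange cycles when $\ell\ge k$. If agents can hide items, and $n\ge3$ and $\ell\ge2$, then in unconstrained markets no deterministic mechanism has a finite ratio and the best randomized ratio is $\Theta(\min\{n,\ell\})$.
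\end{abstract}

\section{Introduction}

In many barter markets, participants need a whole package and have no use for part of it. A laboratory may need several instruments in the same week, and a carrier may need both a departure slot and an arrival slot. \citet{Aziz19} models such markets by giving each agent an endowment and a list of target bundles. An agent is satisfied if she ends up with all the items of some target.

There are two ways to protect owners in this model. \emph{Strong individual rationality (S-IR)} allows items to be taken only from agents who end up satisfied. Ordinary \emph{individual rationality (IR)} asks only that an agent who is satisfied by her endowment remains satisfied. IR permits more, since items that are useless to an unsatisfied owner can go to someone who needs them.

\citet{Aziz19} shows that priority mechanisms are strategyproof and constrained Pareto optimal under S-IR, and he proves an impossibility theorem when S-IR is relaxed to IR. That theorem uses a feasibility constraint that depends on the reports: exchanges are pairwise, and agents receive only items that they declare desirable. As he points out, IR does not bind in his construction, because nobody is satisfied by her endowment.

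We ask what IR itself does to incentives. It creates one particular manipulation. An agent can falsely add part of her endowment to her targets, and the mechanism must then satisfy her. If other agents need her items, the efficient way to do so may be to give her the bundle that she really wants. \emph{How many satisfied agents must be given up to prevent this, and in which markets is no sacrifice needed?}

Our main results answer both questions exactly for public endowments. Suppose that there are $n\ge2$ agents, endowments have at most $k$ items, and targets have at most $\ell$ items. We introduce the \emph{home-weighted (HW)} mechanism, which gives extra weight to agents who are satisfied from their own endowments. Without feasibility constraints, it is IR and weakly group strategyproof, and it approximates the maximum number of satisfied agents within the factor
\[
\min\{k,\ell,n-1\}.
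\]
No deterministic strategyproof and IR mechanism has a better guarantee, and as $n$ grows no randomized one does (Corollary~\ref{cor:exact}). For $\ell\ge k$, the deterministic result also holds under every bound on the length of exchange cycles, and the randomized result holds under every bound of at least three.

In particular, nothing is lost when agents own at most one item each, whatever complementarities their demands have. The known priority mechanisms do not give this result: with four agents, every mechanism that maximizes a fixed monotone ranking of the sets of satisfied agents subject to IR is manipulable (Proposition~\ref{prop:order}). For unconstrained markets with nonempty endowments and $\ell\ge2$, we identify all ownership patterns under which strategyproofness, IR and Pareto optimality are compatible (Theorem~\ref{th:class}). Once there are four agents, they are incompatible as soon as one agent owns a second item.

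Finally, we let agents hide items, as \citet{Aziz19} does. In unconstrained markets with $n\ge3$ and $\ell\ge2$, randomization is then necessary for any finite ratio. The best ratio is within a factor $\mathrm e$ of $\min\{n,\ell+1\}$, even if each agent owns at most one item (Theorem~\ref{th:hide}).

\section{Related Work}

Under S-IR, strategyproof priority mechanisms were given for kidney exchange by \citet{RSU05} and \citet{Hatf05}, for lung exchange by \citet{LuTa15}, and for the present model by \citet{Aziz19}. The last step of our incentive proof compares two allocations that are available under both the true and the false report, as is usual in this line of work. The difficulty under IR is that a false report can make the truthful outcome unavailable.

The closest positive result is the MIR mechanism of \citet{Aziz16} for house allocation with existing tenants. It is strategyproof and IR, and it satisfies the maximum number of agents, provided that each agent owns at most one item \emph{and} demands single items. Corollary~\ref{cor:one} shows that either restriction alone suffices, although we make no claim about running time. Lemma~2 of that paper observes that returning a house to its owner displaces at most one agent. Our weights come from extending this observation.

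It is well known that strategyproofness, IR and Pareto optimality can conflict when agents own several items \citep{Sonm99}. \citet{SFTY14} study the conflict in the presence of indifferences, with a positive result for top-only preferences and a negative one for what they call $m$-chotomous preferences. Our contribution is the exact boundary of the conflict for target-bundle preferences and its exact cost. Positive results for multi-item exchange are known when agents seek as many desirable items as possible \citep{ACEE21,MaWe21}. Those preferences do not express the complementarities that we allow.

We measure cost in the manner of \citet{PrTe13}. Approximate strategyproof mechanisms for other exchange models with bounded cycles are studied by \citet{AHM15} and \citet{EmSh24}. Manipulation by hiding indivisible items is studied by \citet{AtKl07} and \citet{TSY14}. Our mechanism for hidden endowments splits the agents at random, an idea used by \citet{AFPT11} for selection and by \citet{AFKP15} for kidney exchange.

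\section{Model and Concepts}

A market $(N,O,e,D)$ consists of a set $N=\{1,\dots,n\}$ of $n\ge2$ agents, a finite set $O$ of items, pairwise disjoint endowments $e_i\subseteq O$, and demand sets $D_i\subseteq 2^O$. The members of $D_i$ are the \emph{targets} of $i$. Endowments and demand sets may be empty, and items may be unowned. Throughout, $k$ and $\ell$ are positive integers. Each endowment has at most $k$ items, and each target, true or reported, has at most $\ell$ items. Taking $\ell=|O|$ leaves demands unrestricted.

An \emph{allocation} $x=(x_1,\dots,x_n)$ consists of pairwise disjoint subsets of $O$. It \emph{satisfies} $i$ if $x_i$ contains a target of $i$. Agent $i$ is \emph{at home} in $x$ if $x$ satisfies her and $x_i\subseteq e_i$. Let $u_i^D(x)$ and $h_i^D(x)$ be the indicators of being satisfied and of being at home, and put
\[
U_D(x)=\sum_{i\in N}u_i^D(x),\qquad H_D(x)=\sum_{i\in N}h_i^D(x).
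\]
Agent $i$ is \emph{self-sufficient} if $e_i$ contains one of her targets. An allocation is \emph{IR} if it satisfies every self-sufficient agent.

\begin{example}
Agents $1,2,3$ own items $a,b,c$ respectively. Their demand sets are $D_1=\{\{c\}\}$, $D_2=\{\{a,c\}\}$ and $D_3=\{\{a\}\}$. A mechanism that gives agent~2 the highest priority satisfies only her. Suppose that agent~1 reports $\{\{c\},\{a\}\}$. An IR allocation must now give her $a$ or $c$, so agent~2 cannot be satisfied. Pareto optimality then gives $a$ to agent~3 and $c$ to agent~1. Thus agent~1 has gained.
\end{example}

\paragraph{Feasibility constraints}
A \emph{constraint} is a set $\rho$ of allocations that contains $e$ and does not depend on $D$. The set of all allocations is denoted by $\rall$. In an \emph{exchange cycle} of length $r\ge2$, each of $r$ distinct agents passes one item of her endowment to the next agent in cyclic order. For $L\ge2$, let $\rho_L$ be the set of allocations obtained from $e$ by carrying out item-disjoint exchange cycles of length at most $L$. Thus $\rho_2$ describes pairwise exchange. An allocation $x\in\rho$ is \emph{Pareto optimal} if no allocation in $\rho$ satisfies a strict superset of the agents that $x$ satisfies.

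\paragraph{Mechanisms}
Until Section~\ref{sec:hide}, $N$, $O$, $e$ and $\rho$ are public. A mechanism $M$ maps each profile $D$ to an allocation in $\rho$ or, if it is randomized, to a lottery over $\rho$. Deterministic mechanisms count as randomized ones. A mechanism is IR or Pareto optimal if every allocation that it returns with positive probability has that property.

A mechanism is \emph{strategyproof} if no agent can raise the probability that she is truly satisfied by changing her report. A deterministic mechanism is \emph{weakly group strategyproof} if no nonempty set of unsatisfied agents can all become truly satisfied by changing their reports. This implies strategyproofness.

Let $\OPT(D)$ be the maximum of $U_D$ over the IR allocations in $\rho$. We say that $M$ has \emph{ratio} $\alpha\ge1$ if $\alpha\cdot\mathbb E[U_D(M(D))]\ge \OPT(D)$ for all $D$. The \emph{best ratio} for a class of markets is the infimum of the $\alpha$ for which every $(N,O,e,\rho)$ in the class admits a strategyproof and IR mechanism with ratio $\alpha$. Since the benchmark is itself IR, any loss is due to incentives.

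\section{Bounded exit cost implies a bounded ratio}

The key parameter is the number of agents who can be harmed when one agent takes back her own items. Let $\kappa$ be a positive integer. A constraint $\rho$ has \emph{exit cost at most $\kappa$} if for every $x\in\rho$, every agent $i$ and every $d\subseteq e_i$ with $|d|\le\ell$, there is an $x'\in\rho$ such that
\begin{enumerate}[label=(E\arabic*),ref=(E\arabic*)]
\item\label{E1} $d\subseteq x'_i\subseteq e_i$;
\item\label{E2} $x_j\subseteq x'_j\subseteq e_j$ for every $j\ne i$ with $x_j\subseteq e_j$;
\item\label{E3} $x_j\subseteq x'_j$ for all but at most $\kappa$ agents $j\ne i$.
\end{enumerate}

\begin{lemma}\label{lem:exit}
Every constraint has exit cost at most $n-1$. The constraint $\rall$ has exit cost at most $\min\{k,\ell\}$. For every $L\ge2$, the constraint $\rho_L$ has exit cost at most $k$.
\end{lemma}

\begin{proof}
For the first claim, take $x'=e$.

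For $\rall$, take $x'_i=d$ and $x'_j=x_j\setminus d$ for $j\ne i$. At most $|d|\le\min\{k,\ell\}$ other agents lose an item. An agent $j$ with $x_j\subseteq e_j$ loses nothing, because $d\subseteq e_i$.

For $\rho_L$, fix cycles that produce $x$. Agent $i$ lies on at most $k$ of them. Cancel those of length two. In each of her longer cycles, let her predecessor pass his item directly to her successor. The resulting allocation $x'$ is in $\rho_L$ and has $x'_i=e_i$. Apart from $i$, only her at most $k$ successors have different bundles. An agent $j$ with $x_j\subseteq e_j$ lies on no cycle and is unaffected.
\end{proof}

Fix an injective real-valued function $\tau$ on allocations, to be used for breaking ties. Define
\[
W_D(x)=U_D(x)+(\kappa-1)H_D(x),\qquad
\sigma_D(x)=\bigl(W_D(x),\,H_D(x),\,\tau(x)\bigr).
\]
In $W_D$, an agent counts $\kappa$ if she is at home, $1$ if she is satisfied but not at home, and $0$ otherwise. Vectors are compared lexicographically. The \emph{home-weighted mechanism} is
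\[
\HW_\kappa(D)=\lexmax_{x\in\rho}\ \sigma_D(x).
\]
The maximum is over all of $\rho$, so no report can remove an allocation from consideration. We will show that IR holds without being imposed. The next lemma shows that a successful manipulator cannot collect the extra weight.

\begin{lemma}\label{lem:compare}
Let $D'$ differ from $D$ only on a set $C$ of agents. Suppose that, under $D$, no member of $C$ is self-sufficient, $x$ satisfies no member of $C$, and $y$ satisfies every member of $C$. Then for every agent $i$,
\[
u_i^{D'}(x)\ge u_i^D(x),\quad h_i^{D'}(x)\ge h_i^D(x),\quad
u_i^{D'}(y)\le u_i^D(y),\quad h_i^{D'}(y)\le h_i^D(y).
\]
\end{lemma}

\begin{proof}
For $i\notin C$ all four are equalities. For $i\in C$ we have $u_i^D(x)=h_i^D(x)=0$ and $u_i^D(y)=1$, which gives the first three. The bundle $y_i$ contains a member of $D_i$ and $e_i$ does not. Hence $y_i\not\subseteq e_i$, and so $h_i^{D'}(y)=0$.
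\end{proof}

\begin{theorem}\label{th:upper}
Let $\rho$ have exit cost at most $\kappa$. Then $\HW_\kappa$ is IR and weakly group strategyproof, and it has ratio $\kappa$. More precisely, if $U^*=\max_{y\in\rho}U_D(y)$ and $p$ agents are self-sufficient under $D$, then
\[
U_D(\HW_\kappa(D))\ \ge\ \max\{U^*/\kappa,\ U^*-(\kappa-1)p\}.
\]
\end{theorem}

\begin{proof}
Let $x=\HW_\kappa(D)$.

\emph{Individual rationality.} Suppose that $i$ has a target $d\subseteq e_i$ and is not satisfied by $x$. Take $x'$ as in the definition of exit cost. By \ref{E1}, agent $i$ is at home in $x'$, so her contribution to $W_D$ rises from $0$ to $\kappa$. By \ref{E2}, everyone who is at home in $x$ is at home in $x'$. Each remaining agent contributes at most $1$ to $W_D(x)$, and by \ref{E3} the contribution falls for at most $\kappa$ of them. Hence $W_D(x')\ge W_D(x)$ and $H_D(x')>H_D(x)$. This contradicts the choice of $x$.

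\emph{Incentives.} Suppose that a nonempty set $C$ of agents who are unsatisfied by $x$ changes the profile to $D'$, and that $y=\HW_\kappa(D')$ truly satisfies all of them. Then $y\ne x$. Since $x$ is IR, no member of $C$ is self-sufficient under $D$. Lemma~\ref{lem:compare} gives
\[
\sigma_{D'}(x)\ \ge\ \sigma_D(x)\ >\ \sigma_D(y)\ \ge\ \sigma_{D'}(y),
\]
which contradicts the choice of $y$.

\emph{Ratio.} For every $y\in\rho$ we have $U_D(x)+(\kappa-1)H_D(x)=W_D(x)\ge W_D(y)\ge U_D(y)$. The two bounds follow from $H_D(x)\le U_D(x)$ and $H_D(x)\le p$.
\end{proof}

\section{Optimal Mechanisms}

In this section we identify markets in which ratio $1$ is attainable. An IR mechanism with ratio $1$ is Pareto optimal, because a Pareto improvement of an IR allocation is IR. Theorem~\ref{th:upper} and Lemma~\ref{lem:exit} immediately give the following.

\begin{corollary}\label{cor:one}
Suppose that $\rho=\rall$ and $\min\{k,\ell\}=1$, or that $\rho$ is any constraint and $n=2$. Then $\HW_1$ is IR and weakly group strategyproof, and it satisfies the maximum number of agents.
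\end{corollary}

The mechanism $\HW_1$ maximizes the number of satisfied agents and breaks ties by the number of agents at home. Its tie-breaking therefore depends on which items satisfy an agent. A fixed ranking of the sets of satisfied agents cannot take its place.

Let $\rhd$ be a linear order on $2^N$ such that $S\rhd T$ whenever $S\supsetneq T$. A \emph{$\rhd$-mechanism} is a deterministic mechanism that returns, among the IR allocations, one whose set of satisfied agents is $\rhd$-greatest. The constrained priority and constrained utilitarian priority mechanisms of \citet{Aziz19} have this form when they are run on the IR allocations, whatever the priority order.

\begin{proposition}\label{prop:order}
Let $\rho=\rall$ and $\ell\ge2$, and let there be four agents who own one item each. Then no $\rhd$-mechanism is strategyproof.
\end{proposition}

\begin{proof}
There are three ways to split $N$ into two pairs. In each split, call the $\rhd$-smaller pair the loser. Take the greatest loser and one other loser. They share exactly one agent, so we can write them as $\{i,j\}$ and $\{i,p\}$ respectively. If $q$ is the fourth agent, then
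\[
\{p,q\}\rhd\{i,j\}\rhd\{i,p\}.
\]
Name the four owned items $o_1,\dots,o_4$ so that $e_i=\{o_1\}$, and let
\[
D_q=\{\{o_1,o_2\}\},\quad D_p=\{\{o_3,o_4\}\},\quad D_j=\{\{o_1,o_3\}\},\quad D_i=\{\{o_2,o_4\}\}.
\]
Nobody is self-sufficient. The maximal sets that can be satisfied are $\{p,q\}$ and $\{i,j\}$, so the mechanism leaves $i$ unsatisfied. If $i$ adds the target $\{o_1\}$, the maximal sets that IR allocations can satisfy are $\{i,j\}$ and $\{i,p\}$. The mechanism chooses $\{i,j\}$. Then $j$ holds $o_1$, so $i$ receives her true target.
\end{proof}

There is one further case with ratio $1$, which Theorem~\ref{th:upper} does not cover.

\begin{proposition}\label{prop:three}
Let $\rho=\rall$ and $n=3$, and suppose that agents $2$ and $3$ own at most one item each. Then there is a deterministic, strategyproof and IR mechanism with ratio $1$.
\end{proposition}

\begin{proof}
Let $M(D)$ be the IR allocation that maximizes
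\[
s_D(x)=\bigl(U_D(x),\,H_D(x),\,u_1^D(x),\,\tau(x)\bigr).
\]
Only strategyproofness needs proof. Suppose that $x=M(D)$ does not satisfy $i$, that $D'$ differs from $D$ only in her report, and that $y=M(D')$ truly satisfies her. Under $D$, agent $i$ is not self-sufficient and $y$ is IR. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:chain}
s_{D'}(x)\ \ge\ s_D(x)\ >\ s_D(y)\ \ge\ s_{D'}(y).
\end{equation}

We turn $x$ into an allocation that is IR under $D'$ by repeating the following step. If some agent $j$ is unsatisfied under $D'$ and has a target $d\in D'_j$ with $d\subseteq e_j$, replace her bundle by $d$ and delete the items of $d$ from the other bundles. The step puts $j$ at home, and every agent who was at home stays at home. So each step raises $H_{D'}$, and the process ends at an allocation $x'$ that is IR under $D'$. If no step lowers $U_{D'}$, then $s_{D'}(x')\ge s_{D'}(x)>s_{D'}(y)$, which contradicts the choice of $y$.

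A step that lowers $U_{D'}$ must turn two satisfied agents into unsatisfied ones. It is therefore a step of agent~1, taken when agents $2$ and $3$ are satisfied and not at home. Nobody is at home at that moment, so it is the first step. Only $i$ can take the first step, because $x$ is IR under $D$. Thus $i=1$, and $s_D(x)$ begins with $(2,0,0)$.

Since $u_1^D(y)=1$ and $s_D(y)<s_D(x)$, it follows that $U_D(y)=1$. The one satisfied agent is not self-sufficient under $D$, so $s_D(y)$ begins with $(1,0)$. On the other hand, agent~1 is at home in $x'$ under $D'$, so the first two entries of $s_{D'}(x')$ are both at least $1$. With \eqref{eq:chain} we get $s_{D'}(x')>s_D(y)\ge s_{D'}(y)$, again a contradiction.
\end{proof}

\section{Impossibility Results}

We now prove matching lower bounds. In each construction, agents who are not mentioned have empty demand sets.

\begin{theorem}\label{th:det}
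Let $2\le\kappa\le\ell$ and $\rho\supseteq\rho_2$. Suppose that two agents own at least $\kappa$ items each and $\kappa-1$ further agents own at least two items each. Then
\begin{enumerate}
\item no deterministic, strategyproof and IR mechanism has a ratio below $\kappa$;
\item no randomized, strategyproof and IR mechanism is Pareto optimal.
\end{enumerate}
If $\rho=\rall$, it suffices that the further agents own at least one item each.
\end{theorem}

\begin{proof}
Let agent~1 own $A=\{a_1,\dots,a_\kappa\}$ and let agent~2 own $B=\{b_1,\dots,b_\kappa\}$. Call the further agents $w_2,\dots,w_\kappa$, and let $w_s$ own $c_s$ and $c'_s$. Other items play no role. Consider the profile
\[
D_1=\{\{b_1,c_2\}\},\qquad D_2=\{\{a_1,c_2\}\},\qquad D_{w_s}=\{\{a_s,b_s\}\}\quad(2\le s\le\kappa).
\]
Let $M$ be a strategyproof and IR mechanism that is either deterministic with a ratio below $\kappa$, or Pareto optimal.

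Suppose that agent~1 adds the target $A$. Swap $a_1$ with $b_1$ and, for each $s\ge2$, swap $a_s$ with $c_s$ and $b_s$ with $c'_s$. This allocation lies in $\rho_2$, is IR, and satisfies the $\kappa$ agents $1,w_2,\dots,w_\kappa$. (In $\rall$ these agents can be given their disjoint targets directly, and the items $c'_s$ are not needed.)

An IR allocation that does not give $\{b_1,c_2\}$ to agent~1 must give her $A$. It then satisfies nobody else, since every other agent's target meets $A$. Such an allocation is not Pareto optimal, and it satisfies at most a $1/\kappa$ fraction of the optimum. So $M$ gives agent~1 her true target with probability one. By strategyproofness, $M$ also satisfies her with probability one at $D$.

Exchanging the roles of $A$ and $B$ shows the same for agent~2. This is impossible, because both agents need $c_2$.
\end{proof}

For $\kappa=2$, the construction needs only three agents, and all endowments and targets can be taken to have exactly two items.

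A randomized mechanism could toss a coin between agents 1 and 2. To rule out any gain from randomization, we need many competing agents, each of whom can block almost all trade on her own. Since endowments and targets are small, we pass the blocking power along a chain of self-sufficient agents.

\begin{theorem}\label{th:rand}
Let $2\le\kappa\le\min\{k,\ell\}$ and $\alpha<\kappa$. There is a triple $(N,O,e)$ with endowments of size at most $\kappa$ such that, for every constraint $\rho\supseteq\rho_3$, no randomized, strategyproof and IR mechanism has ratio $\alpha$.
\end{theorem}

\begin{proof}
Let $t\ge2$ and $m=t^2$. The agents, their endowments and the profile $D$ are as follows.
\begin{itemize}
\item A \emph{donor} owns $\{z\}$ and has no target.
\item For $1\le j\le t$, the \emph{claimant} $s_j$ owns $\{a_j,a'_j\}$ and has the single target $\{z\}$.
\item For $1\le j\le m$, the \emph{link} $q_j$ owns $B_j=\{b_j^1,\dots,b_j^\kappa\}$. Her targets are $B_j$ and
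\[
g_j=\begin{cases}\{a_1\}&\text{if } j=1,\\ \{a_j,b^1_{j-1}\}&\text{if } 2\le j\le t,\\ \{b^1_{j-1}\}&\text{if } j>t.\end{cases}
\]
\item For $t+2\le j\le m$ and $2\le v\le\kappa$, the \emph{outsider} $w_j^v$ owns $\{c_j^v\}$ and has the single target $\{b_j^v\}$.
\end{itemize}
There are $K=(\kappa-1)(m-t-1)$ outsiders.

Let $M$ be strategyproof and IR. At $D$, some claimant $s_i$ receives $z$ with probability at most $1/t$. Let $D'$ be the profile in which she adds the target $\{a_i\}$. By strategyproofness, she receives $z$ with probability at most $1/t$ at $D'$ as well.

Consider an allocation that is IR under $D'$ and does not give $z$ to $s_i$. She must hold $a_i$. Then $q_i$ cannot hold $g_i$, so she holds $B_i$. Whenever $q_j$ holds $B_j$ and $j<m$, the link $q_{j+1}$ cannot hold $g_{j+1}$, so she holds $B_{j+1}$. Hence $q_j$ holds $B_j$ for all $j\ge i$. Since $i\le t$, no outsider is satisfied. Moreover, any allocation satisfies at most two claimants under $D'$. Therefore
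\[
\mathbb E[U_{D'}(M(D'))]\le m+2+K/t.
\]

Now carry out the following exchanges, where each arrow is labelled with the item passed:
\begin{enumerate}
\item $s_i$ and the donor swap $a'_i$ and $z$;
\item\label{c2} $s_j\xrightarrow{a_j}q_j\xrightarrow{b_j^1}q_{j+1}\xrightarrow{b_{j+1}^2}s_j$ for $1\le j\le t$;
\item\label{c3} $q_{j-1}\xrightarrow{b_{j-1}^1}q_j\xrightarrow{b_j^2}w_j^2\xrightarrow{c_j^2}q_{j-1}$ for $t+2\le j\le m$;
\item $q_j$ and $w_j^v$ swap $b_j^v$ and $c_j^v$ for $t+2\le j\le m$ and $3\le v\le\kappa$.
\end{enumerate}
The cycles in \ref{c2} use $b_j^1$ only for $j\le t$ and $b_j^2$ only for $j\le t+1$. Those in \ref{c3} use $b_j^1$ only for $j\ge t+1$ and $b_j^2$ only for $j\ge t+2$. So the cycles are item-disjoint, and the resulting allocation lies in $\rho_3$. Every link $q_j$ receives $g_j$, every outsider receives her target, and $s_i$ receives $z$. In particular the allocation is IR under $D'$, and $\OPT(D')\ge m+K+1$.

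Any ratio of $M$ is therefore at least
\[
\frac{m+K+1}{m+2+K/t}.
\]
As $t\to\infty$ we have $K/m\to\kappa-1$, so this expression tends to $\kappa$. It exceeds $\alpha$ for large $t$.
\end{proof}

\begin{corollary}\label{cor:exact}
Consider markets with public endowments of at most $k$ items and targets of at most $\ell$ items.
\begin{enumerate}
\item With $n$ agents, the best deterministic ratio is $\min\{k,\ell,n-1\}$ under $\rall$. If $\ell\ge k$, the same holds under $\rho_L$ for every $L\ge2$.
\item With no bound on the number of agents, the best randomized ratio is $\min\{k,\ell\}$ under $\rall$. If $\ell\ge k$, the same holds under $\rho_L$ for every $L\ge3$.
\end{enumerate}
In each case, the best ratio is attained by a home-weighted mechanism.
\end{corollary}

\begin{proof}
Let $\kappa$ be the claimed value. The upper bounds follow from Lemma~\ref{lem:exit} and Theorem~\ref{th:upper}. The lower bounds are trivial for $\kappa=1$. For $\kappa\ge2$ they follow from Theorem~\ref{th:det}, which needs $\kappa+1\le n$ agents, and from Theorem~\ref{th:rand}.
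\end{proof}

Corollary~\ref{cor:exact} concerns the worst ownership pattern in a class. For Pareto optimality we can decide each pattern separately.

\begin{theorem}\label{th:class}
Let $\rho=\rall$ and $\ell\ge2$. Fix $(N,O,e)$ such that every agent owns at least one item. The following statements are equivalent.
\begin{enumerate}
\item\label{t1} Some randomized mechanism is strategyproof, IR and Pareto optimal.
\item\label{t2} Some deterministic mechanism is strategyproof and IR and has ratio $1$.
\item\label{t3} Every agent owns exactly one item, or $n=2$, or $n=3$ and only one agent owns more than one item.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:one} and Proposition~\ref{prop:three} show that \ref{t3} implies \ref{t2}, and we have already noted that \ref{t2} implies \ref{t1}. Suppose that \ref{t3} fails. If $n=3$, then two agents own at least two items each, and Theorem~\ref{th:det} with $\kappa=2$ shows that \ref{t1} fails.

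Otherwise $n\ge4$ and some agent, say agent~1, owns two items $b$ and $b'$. Choose $a_2\in e_2$ and $a_3\in e_3$, and let
\[
D_1=\{\{b,b'\},\{a_2,a_3\}\},\qquad D_2=D_3=\{\{b\}\},\qquad D_4=\{\{b'\}\}.
\]
Let $M$ be as in \ref{t1}, and suppose that agent~2 adds the target $\{a_2\}$. In an IR allocation that does not give her $b$, she holds $a_2$. Agent~1 then holds $\{b,b'\}$, and only agents 1 and 2 are satisfied. This is not Pareto optimal, since we could give $\{a_2,a_3\}$ to agent~1, $b$ to agent~2 and $b'$ to agent~4. So $M$ gives $b$ to agent~2 with probability one. By strategyproofness, it also does so at $D$. By symmetry, it gives $b$ to agent~3 with probability one at $D$, a contradiction.
\end{proof}

\section{Hidden Endowments}\label{sec:hide}

In this section every item has an owner, and agent $i$ reports a set $e'_i\subseteq e_i$ together with a demand set $D'_i$. The mechanism may allocate the reported items in any way. Each agent keeps her hidden items in addition to what she is allocated. Targets may mention items that have not been reported. IR and the ratio are required for every reported market. A mechanism is \emph{hiding-proof} if no report $(e'_i,D'_i)$ gives an agent a higher probability of being truly satisfied than the truthful report does.

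An agent can now block others without claiming to be self-sufficient. As a result, the best ratio is governed by the size of the targets, and small endowments no longer help.

\begin{theorem}\label{th:hide}
Let $n\ge3$, $\ell\ge2$ and $k\ge1$, and consider all unconstrained markets with these parameters.
\begin{enumerate}
\item\label{h1} No deterministic hiding-proof mechanism has a finite ratio, and no randomized one has a ratio below $\min\{n,\ell+1\}$.
\item\label{h2} Some lottery over deterministic, hiding-proof and IR mechanisms has ratio $\min\{n,\mathrm e(\ell+1)\}$, where $\mathrm e$ is Euler's number.
\end{enumerate}
In particular, for $\ell\ge n-1$ the best ratio of a hiding-proof and IR mechanism is exactly $n$.
\end{theorem}

\begin{proof}
For \ref{h1}, let $t=\min\{n,\ell+1\}\ge3$. Each agent $i\le t$ owns one item $a_i$ and has the single target $\{a_1,\dots,a_t\}\setminus\{a_i\}$. The other agents have no targets. Any two targets intersect. Hence some agent $i\le t$ is satisfied with probability at most $1/t$, and with probability $0$ if the mechanism is deterministic. If she hides $a_i$, then she is the only agent who can be satisfied, and the optimum of the reported market is $1$. By hiding-proofness, her probability of being satisfied does not rise. Both claims follow.

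For \ref{h2}, fix a set $B\subseteq N$ and define a mechanism $M_B$ on the reported market as follows. Each self-sufficient agent receives one target contained in her endowment, chosen by a fixed rule from her own report. Call these items \emph{reserved}. Let $Z$ be the set of unreserved items reported by agents outside $B$, and let $B'$ be the set of members of $B$ who are not self-sufficient. Choose disjoint sets $z_j\subseteq Z$ for $j\in B'$ so as to maximize the number of agents $j\in B'$ for whom $z_j\cup e'_j$ contains a reported target. Break ties by an order that depends only on $Z$ and $B'$. Each $j\in B'$ receives $z_j\cup e'_j$, and the remaining agents receive nothing. This mechanism is IR.

To see that $M_B$ is hiding-proof, suppose that agent $i$ is unsatisfied when truthful and truly satisfied after a false report. She is not truly self-sufficient, so she needs an item from another agent. Hence she belongs to $B'$ under the false report, and also under the true one. The sets $Z$ and $B'$ are then the same under both reports. Let $z$ and $z'$ be the choices made under the true and the false report. They differ, because $z'_i\cup e_i$ truly satisfies $i$ and $z_i\cup e_i$ does not. Under the true report, $i$ contributes $0$ to the count of $z$ and $1$ to the count of $z'$. A false report can neither lower the first contribution nor raise the second. So $z$ is still ranked above $z'$, a contradiction.

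It remains to choose $B$ at random, independently of the reports. Let $p$ be the number of self-sufficient agents. Fix an optimal allocation and, for each agent $j$ that it satisfies, a target $d_j$ contained in her bundle. These targets are pairwise disjoint.

First let $B$ consist of one uniformly random agent. If $p\ge1$, then at least $1\ge\OPT(D)/n$ agents are satisfied. If $p=0$, then an agent $j$ with a chosen target $d_j$ is satisfied whenever $B=\{j\}$. In both cases we obtain ratio $n$.

Next let each agent join $B$ independently with probability $1/(\ell+1)$. At most $\ell p$ items are reserved. Hence at least $\OPT(D)-(\ell+1)p$ of the chosen targets avoid the reserved items and belong to agents who are not self-sufficient. For each such target $d_j$, the probability that $j\in B$ and that every other owner of an item of $d_j$ lies outside $B$ is at least
\[
\frac1{\ell+1}\Bigl(1-\frac1{\ell+1}\Bigr)^{\ell}\ \ge\ \frac1{\mathrm e(\ell+1)}.
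\]
All the agents for whom this event occurs can be satisfied together by taking $z_j=d_j\setminus e_j$. The expected number of satisfied agents is therefore at least
\[
p+\frac{\OPT(D)-(\ell+1)p}{\mathrm e(\ell+1)}\ \ge\ \frac{\OPT(D)}{\mathrm e(\ell+1)}.
\]
Using the first distribution if $n\le\mathrm e(\ell+1)$, and the second otherwise, proves \ref{h2}.
\end{proof}

\section{Conclusions}

Ordinary individual rationality conflicts with strategyproofness and efficiency even when reallocation is unconstrained. With public endowments, the worst-case cost in such markets equals the number of agents that one owner can displace by taking back a target from her own endowment. Giving that weight to agents who stay at home yields an optimal guarantee, and randomization does not improve it in large markets.

Three quantities remain undetermined. The first is the best randomized ratio under pairwise exchange, where the construction of Theorem~\ref{th:rand} does not apply. The second is the best ratio under cycle bounds when $\ell<k$. The third is the exact constant in Theorem~\ref{th:hide} when $\ell<n-1$. We have also left computation aside: the home-weighted mechanism solves a set packing problem, and it would be useful to know the best ratios attainable in polynomial time.

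\end{document}
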